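# Optimal smoothing functions for randomly rotated absolute value equations associated with convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $Ax+B|x|=b$ associated with an arbitrary closed convex cone, when $A$ and $B$ are independently and randomly rotated, $\|A^{-1}B\|\le\gamma<1$, and the dimension $n$ is large. We consider all methods that access the matrices through finite-precision linear solves with $A+BD$, $\|D\|\le1$. For $k$ up to a small multiple of $\ln n$, we determine the least squared error attainable with $k$ solves, to within $n^{-1/7}$, and give a smoothing Newton method that attains it. Both the order of convergence and the best smoothing function depend on the cone. For squared errors $\varepsilon\ge n^{-1/8}$, products of $d$-dimensional second-order cones have optimal order $2$ until $\ln(1/\varepsilon)$ is comparable to $d$, and $3/2$ afterwards. The semidefinite cone has order $2$ throughout this range. On second-order cones of fixed dimension $d\ge3$, the optimal smoothing is not generated by any scalar function. On large semidefinite cones it approaches, in mean square, an explicit function with a Cauchy-type kernel.

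*Keywords:* Second-order cone; Semidefinite cone; Absolute value equations; Smoothing Newton algorithm; Average-case complexity

## 1. Introduction

Nguyen, Saheya, Chang and Chen [16] built six smoothing functions for the absolute value equation associated with second-order cone (SOCAVE) and compared them on large random problems. Their convergence theory treats all six alike, so the comparison is experimental. This leaves two questions. (i) Is there a best smoothing function for a given cone, and does the scalar construction of [16] produce it? (ii) How many linear systems must be solved, and how does this number depend on the cone? We answer both for a random model patterned on [16, Problem 4.2].

Let $\mathcal K\subset\mathbb R^n$ be a closed convex cone with metric projection $\Pi_{\mathcal K}$. We consider

$$Ax+B|x|=b,\qquad |x|:=2\Pi_{\mathcal K}(x)-x. \tag{1}$$

For the nonnegative orthant this is the standard absolute value equation, surveyed in [12]. For products of second-order cones it is the SOCAVE [13,14,16]. In that case, when $\sigma_{\min}(A)>\sigma_{\max}(B)$, smoothing Newton methods converge globally and locally quadratically [14,16]. The region of quadratic convergence depends on the instance, so these results do not determine the iteration count in high dimension.

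Our model is the following. Write $\langle x,y\rangle_n=x^Ty/n$ and $\|x\|_n=\|x\|/\sqrt n$. Fix $0<s\le\gamma<1$. Take any $b\neq0$ and any matrices $A_0,B_0$ with

$$\|A_0^{-1}B_0\|\le\gamma,\qquad \|A_0^{-1}B_0\|_F^2=ns^2 .$$

Set $A=A_0O_1$ and $B=B_0O_2$, where $O_1,O_2$ are independent Haar orthogonal matrices. With $G=-A^{-1}B$ and $c=A^{-1}b$, equation (1) reads $x=c+G|x|$, and it has a unique solution $x^*$. We scale $b$ so that $\|c\|_n^2=1-s^2$. It will turn out that $\|x^*\|_n$ is then close to $1$, so $\|x-x^*\|_n$ is essentially the relative error.

Within this model we prove three results.

1. **An exact optimum for every cone** (Theorem 3.1). A scalar recursion $v_{k+1}=N(v_k)$ gives the least squared error of any Newton-type method with $k$ solves, in the sense of Definition 3.1. A smoothing Newton method attains it. This holds with high probability, to within $n^{-1/7}$, for $k\le c_0\ln n$.

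2. **The order is set by the cone** (Theorems 2.1 and 2.2, Corollary 3.1). For any product $\mathcal K^{n_1}\times\dots\times\mathcal K^{n_r}$ of second-order cones,
$$N(v)\asymp \frac rn\,v^2+\Big(\frac1n\sum_i2^{-n_i/2}\Big)v^{3/2}.$$
For large $p\times p$ semidefinite cones, $N(v)\asymp v^2$ when $v\ge p^{-1/2}$. For equal second-order cones and for the semidefinite cone, this determines the optimal number of solves up to an additive constant, for squared errors down to $n^{-1/8}$.

3. **So is the smoothing function** (Theorems 4.1 and 4.2). On second-order cones of fixed dimension $d\ge3$, replacing the optimal smoothing in one step by any nonexpansive scalar smoothing increases the error. On large semidefinite cones the optimal smoothing becomes scalar, with a Cauchy-type kernel. There, using any of the six functions of [16] in a late step loses a constant factor.

The closest earlier results are those of Celentano, Montanari and Wu [9] and Montanari and Wu [15]. They identify the optimal *first-order* method for certain random estimation problems, for a fixed number of matrix–vector products. Linear solves lie outside their class. Celentano, Cheng, Pananjady and Verchand [8] predict the trajectories of given methods with saddle-point updates. Yudin and Gasnikov [22] prove worst-case lower bounds for Gauss–Newton methods.

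Several ideas are borrowed. Multivariate convolution smoothing of projections appears in [18]. Linearizing a map by regression against a Gaussian error is statistical linearization [7,11]. Scalar covariance recursions for random networks appear in [17]. Lemma 3.1 adapts the conditioning method of [5] and the rotation argument of [19], and the kernel in Theorem 4.2 comes from free probability [4,6]. The step that handles linear solves with arbitrary dense $D$ is Lemma 3.2(c).

We end this section with notation. Write $f(x)=|x|$. By Moreau's decomposition, $f$ is nonexpansive and $\|f(x)\|=\|x\|$. The second-order cone is $\mathcal K^d=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{d-1}:\|x_2\|\le x_1\}$. For this cone $f(x)=\pm x$ on $\pm\mathcal K^d$. In the middle region $|x_1|<\|x_2\|$, with $\omega=x_2/\|x_2\|$,

$$f(x)=\begin{bmatrix}\|x_2\|\\ x_1\omega\end{bmatrix},\qquad f'(x)=\begin{bmatrix}0&\omega^T\\ \omega&\frac{x_1}{\|x_2\|}(I-\omega\omega^T)\end{bmatrix}. \tag{2}$$

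A scalar function *generates* a spectral map by acting on spectral values, as in [16, (5)]. We denote by $\phi_1,\dots,\phi_6$ the functions of [16, (15)–(20)]: the logistic, uniform, square-root, Huber, Epanechnikov and Gaussian smoothings of $|t|$.

A *$\rho$-pair* is a jointly Gaussian pair of standard Gaussian vectors $X,Y$ with $\mathbb E\,XY^T=\rho I$. The orthogonal projector onto a subspace $E$ is $P_E$. Unless stated otherwise, the constants in $C$, $O(\cdot)$ and $\asymp$ depend only on $s$ and $\gamma$. For vectors, $O(\cdot)$ refers to $\|\cdot\|_n$.

## 2. A smoothing function for every cone

Instead of smoothing the spectral values, we smooth in the whole space.

**Definition 2.1.** For $\mu\ge0$ and a standard Gaussian vector $g\in\mathbb R^n$, let $\Gamma(\mu,x)=\mathbb E\,|x+\mu g|$.

For $\mu>0$ this map is smooth, and its Jacobian in $x$, $\Gamma'(\mu,x)=\mathbb Ef'(x+\mu g)$, has norm at most $1$. Put $J(\mu,x)=\mathbb E[f(x+\mu g)g^T]$. Gaussian integration by parts gives $J=\mu\Gamma'$. Define the remainder $\Xi$ by

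$$f(x+\mu g)=\Gamma(\mu,x)+J(\mu,x)g+\Xi(\mu,x,g), \tag{3}$$

and set $\ell_1(\mu,x)=\|J\|_F/\sqrt n$ and $\ell_2(\mu,x)=(\mathbb E_g\|\Xi\|_n^2)^{1/2}$.

The cone enters our results through one function. For a $\rho$-pair, the Hermite expansion of $f$ gives

$$Q(\rho):=\mathbb E\langle f(X),f(Y)\rangle_n=\sum_{j\ge0}\kappa_j\rho^j,\qquad Q'(\rho)=\tfrac1n\,\mathbb E\langle f'(X),f'(Y)\rangle_F .$$

Here $\kappa_j\ge0$ is the mean squared $\|\cdot\|_n$-norm of the component of degree $j$. We have $Q(1)=1$ and $0\le Q'\le1$ on $[0,1]$. For $v\in[0,1]$ define

$$R(v)=1-Q(1-v)-vQ'(1-v),\qquad N(v)=\frac{s^2R(v)}{1-s^2Q'(1-v)}, \tag{4}$$

and let $v_0=s^2$ and $v_{k+1}=N(v_k)$.

**Proposition 2.1.** *For every closed convex cone, the following hold.*

(a) *$\mathbb E\,\Xi=0$, $\mathbb E\,\Xi g^T=0$, and $\Xi$ is $2\mu$-Lipschitz in $g$. Passing from $(\mu,x)$ to $(\mu',x')$ changes $\Gamma$ (in $\|\cdot\|_n$), $J/\sqrt n$ (in $\|\cdot\|_F$), $\ell_1$ and $\ell_2$ by at most $\|x-x'\|_n+|\mu-\mu'|$.*

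(b) *If $X\sim\mathcal N(0,(1-v)I)$, then $\mathbb E\|\Gamma(\sqrt v,X)\|_n^2=Q(1-v)$, $\mathbb E\,\ell_1(\sqrt v,X)^2=vQ'(1-v)$ and $\mathbb E\,\ell_2(\sqrt v,X)^2=R(v)$.*

(c) *$N$ is nondecreasing and $1$-Lipschitz, and $0\le N(v)\le v/2$.*

**Proof.** (a) The terms in (3) are the orthogonal projections of $g\mapsto f(x+\mu g)$, in Gaussian $L^2$, onto the constants, the linear maps and their joint complement. Both these projections and $f$ are nonexpansive, and $\|J\|\le\mu$.

(b) For independent $g,g'$, the vectors $X+\sqrt v g$ and $X+\sqrt v g'$ form a $(1-v)$-pair. This gives the first two identities. The third follows by Pythagoras' theorem.

(c) Let $F(v)=v-s^2(1-Q(1-v))$, so that $N=v-F/F'$. We have $F(0)=0$, and $F'$ is positive, nondecreasing and concave. Hence $vF'/2\le F\le vF'$ and $0\le vF''\le F'$. These give $0\le N\le v/2$ and $N'=FF''/F'^2\in[0,1]$. □

The halving in (c) is a known feature of Newton's method for positive polynomial equations [10]. For specific cones the decay is much faster.

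**Theorem 2.1.** *Let $\mathcal K=\mathcal K^{n_1}\times\dots\times\mathcal K^{n_r}$, with arbitrary block sizes. Then, for $0<v\le1$,*

$$N(v)\asymp\frac rn\,v^2+\Big(\frac1n\sum_{i=1}^r2^{-n_i/2}\Big)v^{3/2}.$$

**Proof.** For a single cone $\mathcal K^d$ and a $(1-v)$-pair, let $S_d(v)=\mathbb E\|f'(X)-f'(Y)\|_F^2$. We claim that, with absolute constants,

$$S_d(v)\asymp v+2^{-d/2}\sqrt v . \tag{5}$$

Put $t_0=\arccos(1-v)\asymp\sqrt v$. For $d\le2$ the cone is a rotated orthant and $S_d=4dt_0/\pi$, so assume $d\ge3$.

*Upper bound.* Join $X$ to $Y$ by $X_t=X\cos t+g\sin t$, $0\le t\le t_0$, with $g$ independent of $X$. For each $t$, the vectors $X_t$ and $\dot X_t$ are independent and standard Gaussian.

In the middle region $\|x_2\|\ge\|x\|/\sqrt2$. By (2), the derivative of $f'$ in a direction $h$ there has Frobenius norm at most

$$C\big(\|h\|+\sqrt d\,|h_1|+\sqrt d\,|\omega^Th_2|\big)/\|x\|.$$

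In the other two regions it vanishes. Along the path, its mean square is therefore at most $Cd\,\mathbb E\|X\|^{-2}=Cd/(d-2)$.

At each crossing of the boundary of $\pm\mathcal K^d$, $f'$ jumps by $2$ in Frobenius norm. The number $H$ of crossings is almost surely at most $2$, because $x_1^2-\|x_2\|^2$ restricts to a nonzero quadratic form in $(\cos t,\sin t)$. The stationary process $(X_t)_1-\|(X_t)_2\|$ has derivative $\mathcal N(0,2)$ given $X_t$. Its density at zero is

$$(2\pi)^{-1/2}\,\mathbb Ee^{-\|X_2\|^2/2}=(2\pi)^{-1/2}\,2^{-(d-1)/2}.$$

Rice's formula [2] and symmetry give $\mathbb EH^2\le2\,\mathbb EH\le Ct_02^{-d/2}$. Thus $S_d\le Ct_0^2+Ct_02^{-d/2}$.

*Lower bound.* The function $S_d(v)=2d\,(Q'(1)-Q'(1-v))$ is concave and vanishes at $0$, so $S_d(v)\ge vS_d(1)$. Each off-diagonal block of $f'(X)$ has mean zero and mean square $\mathbb P(|X_1|<\|X_2\|)\ge\frac12$. Hence $S_d(v)\ge2v$. This suffices when $v>1/d$, since then $2^{-d/2}\sqrt v\le v$.

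Let $v\le1/d$. If exactly one of $X,Y$ lies in $\mathcal K^d$, then one Jacobian is $I$ and the other has eigenvalue $-1$, so they differ by at least $2$. Given $X_2,Y_2$, this event has probability at least $\chi(\min\{\|X_2\|,\|Y_2\|\})\ge\chi(\|X_2\|)$, where

$$\chi(t)=\mathbb P(X_1>t>Y_1)=\frac1{2\pi}\int_{1-v}^1\frac{e^{-t^2/(1+u)}}{\sqrt{1-u^2}}\,du .$$

For $1-1/d\le u\le1$ we have $\mathbb Ee^{-\|X_2\|^2/(1+u)}=\big(\frac{1+u}{3+u}\big)^{(d-1)/2}\asymp2^{-d/2}$. This proves (5).

For the product cone, put $S(v)=Q'(1)-Q'(1-v)=\frac1{2n}\sum_iS_{n_i}(v)$. Then $R(v)=\int_0^v(S(v)-S(u))\,du$. By (5) there is an absolute $\eta>0$ with $S(\eta v)\le S(v)/2$. Hence $N(v)\asymp R(v)\asymp vS(v)$, which is the assertion. □

We turn to the cone $\mathcal S^p_+$ of positive semidefinite matrices, in the space of real symmetric matrices with the Frobenius inner product. Here $n=p(p+1)/2$, and we put $\theta=\sqrt{n/p}$.

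Let $\sigma$ be the semicircle law on $[-2,2]$. Its orthonormal polynomials are $U_j(2\cos t)=\sin((j+1)t)/\sin t$, and $\hat\phi_j$ denotes the coefficients of $\phi$ in this basis. We use two known facts.

- **(F1)** For Lipschitz $\phi,\psi$ and a $\rho$-pair, $\frac1p\mathbb E\operatorname{tr}[\phi(X/\theta)\psi(Y/\theta)]\to\sum_j\hat\phi_j\hat\psi_j\rho^j$ as $p\to\infty$. For polynomials this is asymptotic freeness [21] together with the free Wick formula [6]. The general case follows by approximation in $L^2(\sigma)$, using Wigner's theorem and the Cauchy–Schwarz inequality.
- **(F2)** The expected number of eigenvalues of $X/\theta$ in an interval of length $l$ is at most $Cpl$ [1].

**Theorem 2.2.** *Let $\mathcal K=\mathcal S^p_+$.*

(a) *For all large $p$ and all $v\in[0,1]$, $\ C^{-1}v^2\le N(v)\le C(v^2+1/p)$.*

(b) *For each $k$, $v_k$ tends to a limit $\bar v_k>0$ as $p\to\infty$, and*

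$$\lim_{k\to\infty}\frac{\bar v_{k+1}}{\bar v_k^2}=\frac{3s^2(\pi^2-8)}{\pi^2-s^2(16-\pi^2)} .$$

**Proof.** Expanding (4) gives

$$R(v)=\sum_j\kappa_j\,\mathbb P(\mathrm{Bin}(j,v)\ge2). \tag{6}$$

The weight of $\kappa_j$ is at most $\min\{1,\binom j2v^2\}$, and it equals $v^2$ for $j=2$.

(b) Let $a_j$ be the coefficients of $|t|$ in the basis $U_j$. Then $|\sin2t|=\sum_ja_j\sin((j+1)t)$ on $[0,\pi]$. Hence $a_j=0$ for odd $j$, and $a_j^2=64\pi^{-2}(m^2-4)^{-2}$ for odd $m=j+1$. Apply Parseval's identity to this function and to its derivative, and use $8m(m^2-4)^{-2}=(m-2)^{-2}-(m+2)^{-2}$. This yields

$$\sum a_j^2=1,\qquad\sum(j+1)a_j^2=\frac{16}{\pi^2},\qquad\sum(j+1)^2a_j^2=4. \tag{7}$$

By (F1), $Q(\rho)\to\bar Q(\rho)=\sum a_j^2\rho^j$. These power series are bounded by $1$ on the unit disc, so their derivatives converge locally uniformly. Thus $v_k\to\bar v_k>0$, where $\bar v_k$ obeys (4) with $\bar Q$ and tends to zero. By (7), $\bar Q'(1)=16/\pi^2-1$ and $\bar Q''(1)=6-48/\pi^2$. The limiting ratio is $\frac12s^2\bar Q''(1)/(1-s^2\bar Q'(1))$, as claimed.

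(a) The lower bound follows from (6) and $\kappa_2\to a_2^2>0$.

For the upper bound, let $\psi(t)=\sqrt{t^2+1/p}$ and $\tilde f(X)=\theta\psi(X/\theta)$, so that $\|f-\tilde f\|_n^2\le1/p$. The square root of (6) is a seminorm of $f$. The two bounds on the weights therefore give

$$R(v)\le\frac2p+\frac{v^2}n\,\mathbb E\|\tilde f''(X)\|_F^2 .$$

Let $t_i$ be the eigenvalues of $X/\theta$. In an eigenbasis, the Daleckii–Krein formula [3] expresses $\tilde f''$ through second divided differences:

$$\tilde f''(X)[H,H']_{ik}=\theta^{-1}\sum_j\psi[t_i,t_j,t_k]\,(H_{ij}H'_{jk}+H'_{ij}H_{jk}).$$

Averaging over independent standard Gaussian $H,H'$ gives $\|\tilde f''(X)\|_F^2\le4\theta^{-2}\sum_{i,j,k}\psi[t_i,t_j,t_k]^2$.

Let $T$ be the largest modulus of three given points. If their diameter is at least $T/2$, then $|\psi'|\le1$ bounds the divided difference by $4/T$. Otherwise $\psi''(t)\le1/|t|$ bounds it by $1/T$. It is also at most $\sqrt p$. With $w(t)=(t^2+1/p)^{-1/3}$, it follows that $\psi[t_i,t_j,t_k]^2\le Cw(t_i)w(t_j)w(t_k)$. Hence

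$$\tfrac1n\|\tilde f''(X)\|_F^2\le C\Sigma^3,\qquad \Sigma=\tfrac1p\sum_iw(t_i).$$

By (F2), $\mathbb E\Sigma\le C$. Since $|w'|\le Cp^{5/6}$, the Hoffman–Wielandt inequality shows that $\Sigma$ is $Cp^{-1/6}$-Lipschitz in $X$. Gaussian concentration gives $\mathbb E\Sigma^3\le C$, which completes the proof. □

## 3. Smoothing Newton method

We now show that $v_k$ is the optimal squared error. Throughout this section $n$ is large, and

$$\nu=n^{1/10},\qquad \delta=n^{-1/6},\qquad M=\nu\ln^2n .$$

**Definition 3.1.** A *query* is a pair $(D,h)\in\mathbb R^{n\times n}\times\mathbb R^n$ with $\|D\|\le1$. Its *answer* is $y+e^{-\nu}(1+\|h\|_n)\zeta$, where $\zeta$ is a fresh standard Gaussian vector and

$$(A+BD)y=b-Bh,\qquad\text{that is,}\qquad y=c+G(Dy+h). \tag{8}$$

A *Newton-type method with $k$ solves* makes $k$ successive queries and outputs a vector $\hat x$. The method may depend on $\mathcal K,A_0,B_0,b$. Its queries and output are arbitrary measurable functions of $c$, the earlier answers, an independent random seed, and $\lfloor\nu\rfloor$ advice bits. These bits may depend on everything, including $x^*$.

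The noise models rounding. A Newton step with a nonexpansive smoothing $\Phi$ is the query $D=\Phi'(x)$, $h=\Phi(x)-Dx$. The step in [16, Algorithm 3.1] adds a known vector to $h$. Generalized Newton steps and Picard steps are queries too. The advice covers step lengths and parameters obtained from residual norms, provided they take at most $\nu$ bits in total. Methods that use transposed matrices or read matrix entries are not covered.

**Algorithm 3.1** (*Optimal smoothing Newton algorithm*).

**Step 0** Set $x^0=c$, $v_0=s^2$ and $k=0$.

**Step 1** Set $\mu_k=\max\{\sqrt{v_k},1/n\}$ and $D_k=\Gamma'(\mu_k,x^k)$.

**Step 2** Let $x^{k+1}$ be the answer to the query $(D_k,\ \Gamma(\mu_k,x^k)-D_kx^k)$.

**Step 3** Set $v_{k+1}=N(v_k)$, increase $k$ by one, and return to Step 1.

The analysis rests on two lemmas. The first says that adaptively chosen products with $G$ look like independent Gaussian vectors.

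**Lemma 3.1.** *Let $m<M$, and let $q_1,\dots,q_m$ be orthonormal vectors, each a measurable function of $c$, an independent seed and the earlier products $Gq_i$. On an enlarged probability space there are a standard Gaussian matrix $Z=[z_0,\dots,z_m]$ and a filtration $(\mathcal F_j)$ with the following properties.*

(a) *The seed, $c$, and all $Gq_i$ and $z_i$ with $i\le j$ are $\mathcal F_j$-measurable. The later columns of $Z$ are independent of $\mathcal F_j$.*

(b) *The columns of $Y=[c/\|c\|,Gq_1,\dots,Gq_m]$ lie in the range of $Z$.*

(c) *With probability at least $1-e^{-4\nu}$, $\|Y-n^{-1/2}Z\Lambda\|\le\delta$, where $\Lambda=\operatorname{diag}(1,s,\dots,s)$.*

**Proof.** Condition on the seed. Complete $q_1,\dots,q_j$ measurably to an orthogonal matrix $\Omega_j$. Then $\Omega_j^T\Omega_{j+1}$ fixes the first $j$ coordinate vectors, and it depends only on $c$ and the first $j$ columns of $G\Omega_j$. Right invariance and induction show that $(c,G\Omega_j)$ has the law of $(c,G)$. So $Y$ is independent of the seed and has the same law as when the $q_i$ are coordinate vectors.

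This law is left invariant. We may therefore write $Y=UT$, where $T$ is upper triangular with nonnegative diagonal and $U$ is a uniform orthonormal frame independent of $T$. Let $T'$ be an independent copy of the triangular QR factor of an $n\times(m+1)$ Gaussian matrix. Then $Z=UT'$ is standard Gaussian and independent of $T$ and the seed. Let $\mathcal F_j$ be generated by the seed, $T$ and $z_0,\dots,z_j$. Since $U$ is the Gram–Schmidt frame of $Z$, (a) and (b) follow.

By concentration on the sphere and in Gauss space [20], and polarization, all entries of $T^TT-\Lambda^2$ and $T'^TT'/n-I$ are $O(\sqrt{M/n})$ with the required probability. If $I+\Delta$ is the Cholesky factor of $I+H$, then $\sqrt2\|\Delta\|_F\le\|H\|_F+\|\Delta\|_F^2$. By continuity, $\|\Delta\|_F\le\|H\|_F$ whenever $\|H\|_F$ is small. Applying this to $T\Lambda^{-1}$ and $T'/\sqrt n$ bounds the norm in (c) by $O(M^{3/2}n^{-1/2})\le\delta$. □

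The second lemma collects uniform concentration estimates. Its part (c) says that the remainder $\Xi$ is almost orthogonal to everything that one linear solve can generate.

**Lemma 3.2.** *Let $Z$ be a standard Gaussian matrix with $n$ rows and at most $M$ columns. Fix a matrix $D$ and a subspace $E$ with $\dim E\le M$, and put $W=E+\operatorname{range}(DZ)$. With probability at least $1-e^{-4\nu}$, the following hold simultaneously for all $\mu\in[0,1]$, all $x\in E$ with $\|x\|_n\le2$, all unit vectors $\alpha$, and all $\beta\perp\beta'$ in the unit ball. In (a)–(c), $\Gamma,J,\ell_1,\ell_2$ are evaluated at $(\mu,x)$, and $\Xi=\Xi(\mu,x,Z\alpha)$.*

(a) *$\big|\|Z\beta\|_n-\|\beta\|\big|$, $\|P_EZ\beta\|_n$ and $\|P_EJZ\beta\|_n$ are at most $\delta$.*

(b) *$\big|\|\Xi+JZ\beta\|_n-(\ell_2^2+\|\beta\|^2\ell_1^2)^{1/2}\big|\le\delta$ and $|\langle\Xi+JZ\beta,\ \Gamma+JZ\beta'\rangle_n|\le\delta$.*

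(c) *$\|P_W\Xi\|_n\le\delta$.*

(d) *At the point $(\mu,\sqrt{1-\mu^2}\,Z\alpha)$, $\ell_1$ is within $\delta$ of $\mu\sqrt{Q'(1-\mu^2)}$ and $\ell_2$ is within $\delta$ of $\sqrt{R(\mu^2)}$.*

**Proof.** Let $t=C_1\sqrt{M\ln n}$ with $C_1$ large, and note that $tn^{-1/4}=o(\delta)$. A nonnegative $O(1)$-Lipschitz function of $Z$ is within $O(t)$ of its $L^2$ norm, except with probability $2e^{-t^2}$ [20]. Suppose $F_1,F_2$ are $O(1)$-Lipschitz vector functions with $\mathbb E\|F_i\|^2=O(n)$ and $\mathbb EF_1^TF_2=0$. Applying the same bound to $\|F_1\pm F_2\|$ gives

$$|F_1^TF_2|\le Ct\sqrt n . \tag{9}$$

For fixed parameters, these two facts and Proposition 2.1(a),(b) yield (a), (b) and (d), with error $O(t/\sqrt n)$. Here $\mathbb E\,\Xi(Z\beta)^T=0$, because $Z\beta$ is a multiple of $Z\alpha$ plus an independent centered vector.

The parameters range over a bounded set of dimension $O(M)$. On the event $\|Z\|\le2\sqrt n$, all quantities involved are $\frac12$-Hölder in the parameters, with constants polynomial in $n$. A union bound over a net of size $e^{O(M\ln n)}$ makes the estimates uniform. The same net argument applies to the two estimates on $\Xi$ below.

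For (c), put $l=\lceil\sqrt n\rceil$. Let $\sigma_l$ be the $l$-th largest singular value of $D_1=(I-P_E)D$. Let $E'$ be spanned by $E$ and the first $l$ left singular vectors of $D_1$. Then $D_2=(I-P_{E'})D$ has norm at most $\sigma_l$.

Take $u=e+DZ\beta\in W$, with $e\in E$ and $\beta$ arbitrary. A Gaussian matrix with $l$ rows and at most $M$ columns has least singular value at least $\sqrt l/2$, except with probability $e^{-l/C}$. Applying this to $Z$ multiplied by the first $l$ right singular vectors of $D_1$ gives

$$\|u\|\ge\|D_1Z\beta\|\ge\tfrac12\sigma_l\sqrt l\,\|\beta\| .$$

By the Gaussian Poincaré inequality, $\mathbb E\|P_{E'}\Xi\|^2\le4\dim E'$, so $\|P_{E'}\Xi\|\le C(\sqrt l+t)$. By (9), $|\Xi^TD_2Z\beta|\le Ct\sqrt n\,\sigma_l\|\beta\|$. Since $u=P_{E'}u+D_2Z\beta$, we obtain

$$|\Xi^Tu|\le C\big(\sqrt l+t+t\sqrt{n/l}\,\big)\|u\| .$$

Thus $\|P_W\Xi\|_n\le Ctn^{-1/4}\le\delta$. □

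For a map $\Phi:\mathbb R^n\to\mathbb R^n$, we measure its deviation from $\Gamma$ by

$$\mathcal E(\Phi,\mu)=\mathbb E\|\Phi(X)-\Gamma(\mu,X)\|_n^2,\qquad X\sim\mathcal N(0,(1-\mu^2)I).$$

**Theorem 3.1.** *There are $c_0,n_0>0$, depending only on $s$ and $\gamma$, with the following property. In the model of Section 1, let $n\ge n_0$, let $\mathcal K$ be any closed convex cone, and let $k\le c_0\ln n$. Each statement below holds with probability at least $1-e^{-\nu}$.*

(a) *For any given Newton-type method with $k$ solves, $\ \|\hat x-x^*\|_n^2\ge v_k-n^{-1/7}$.*

(b) *Algorithm 3.1 satisfies $\big|\|x^k-x^*\|_n^2-v_k\big|\le n^{-1/7}$. The same holds with exact solves.*

(c) *Let $\Phi$ be a fixed nonexpansive map. After $k$ steps of Algorithm 3.1, make the query $(D,\Phi(x^k)-Dx^k)$, where $D$ is any measurable function of $x^k$ with $\|D\|\le1$. Its answer $y$ satisfies*

$$\|y-x^*\|_n^2\ge v_{k+1}+\tfrac14s^2\,\mathcal E(\Phi,\mu_k)-n^{-1/7}.$$

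**Proof.** We treat methods without advice and obtain failure probability at most $e^{-2\nu}$. A union bound over the advice strings then gives (a) in general. For (c), the construction below is used with $k+1$ queries.

*Reduction to products.* Choose $L=O(\nu)$ with $\gamma^L\le e^{-5\nu}$. Replace each solution of (8) by the result of $L$ steps of $y\mapsto c+G(Dy+h)$ from $c$, and add the noise as before. This changes the mean of the answer by $O(\gamma^L(1+\|h\|_n))$. Given $c$, $G$ and the seed, the law of the sequence of answers changes by at most $Ck\sqrt n\,\gamma^Le^{\nu}\le e^{-3\nu}$ in total variation. So we may study the modified run, and we include its noise vectors in the seed.

After the last query, append $L$ steps of $x\mapsto c+Gf(x)$ from $c$. Orthonormalize the $m=(k+1)L$ vectors that are multiplied by $G$, taking an arbitrary new direction whenever one is redundant. This gives $q_1,\dots,q_m$, to which Lemma 3.1 applies. Let $V_j$ be the span of $q_1,\dots,q_{jL}$, and let $P_j=P_{V_j}$.

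The appended steps put $f^*:=f(x^*)$ within $O(\delta)$ of $V_{k+1}$. Outside an event of negligible probability, all noise vectors have $\|\zeta\|_n\le2$. The answer $y$ to query number $j+1$ then satisfies, for some $u\in V_{j+1}$,

$$y=c+Gu+O(\delta(1+\|h\|_n)),\qquad u=Dy+h+O(\delta(1+\|h\|_n)). \tag{10}$$

For $0\le j\le k$, let $E_j$ be spanned by the following, where they exist:

- $V_j$, the first $j$ answers, and the $z_i$ with $i\le jL$;
- $h$ and the $Dz_i$ with $i\le jL$, where $(D,h)$ is query number $j+1$;
- $\tilde D^TV_j$, where $\tilde D$ is the matrix of query number $j$;
- the output, if $j=k$.

This space is $\mathcal F_{jL}$-measurable and has dimension $O(m)=o(M)$. Conditionally on $\mathcal F_{jL}$, apply Lemma 3.2 to $E_j$, $D$ and the columns $z_i$ with $i>jL$. We call this *level $j$*. We also apply the lemma once to the whole of $Z$, with $E=\{0\}$. All failure probabilities add up to less than $e^{-2\nu}$, and from now on we work outside these events.

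*Coordinates of the solution.* By Lemma 3.1(c), every $u\in V_{k+1}$ satisfies

$$Gu=\frac s{\sqrt n}\sum_i(q_i^Tu)z_i+O(\delta\|u\|_n),\qquad \|Gu\|_n=(s+O(\delta))\|u\|_n . \tag{11}$$

Put $\alpha_0=\sqrt{1-s^2}$ and $\alpha_i=s\,q_i^Tf^*/\sqrt n$. Since $\|f^*\|_n=\|x^*\|_n\le1/(1-\gamma)$, we get

$$x^*=Z\alpha+O(\delta),\qquad \|\alpha\|^2=1-s^2+s^2\|x^*\|_n^2+O(\delta).$$

Hence $\|\alpha\|$ and $\|x^*\|_n$ are both $1+O(\delta)$. Rescale $\alpha$ to a unit vector, and set

$$\bar x_j=\sum_{i\le jL}\alpha_iz_i,\qquad\xi_j=\sum_{i>jL}\alpha_iz_i,\qquad w_j=\sum_{i>jL}\alpha_i^2 .$$

Then $w_0=s^2+O(\delta)$, the sequence $w_j$ is nonincreasing, and

$$x^*=\bar x_j+\xi_j+O(\delta),\quad\bar x_j=c+GP_jf^*+O(\delta),\quad\sqrt{w_j}=s\|(I-P_j)f^*\|_n+O(\delta). \tag{12}$$

By Lemma 3.1(b), every inner iterate for query $j+1$ lies exactly in the range of $Z$. Therefore $V_{j+1}$ is contained in the space $W$ of level $j$.

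*Proof of (a).* Fix $j<k$. Write $\xi_j=\sqrt{w_j}\,Z(\beta'+\beta)$, where $\beta'+\beta$ is a unit vector, $\beta'$ is supported on $jL<i\le(j+1)L$, and $\beta$ is supported on the later indices. Then $w_j\|\beta\|^2=w_{j+1}$. Applying (3) at $(\sqrt{w_j},\bar x_j)$ gives

$$f^*=a+a^\perp+O(\delta),\qquad a=\Gamma+JZ\beta',\qquad a^\perp=\Xi+JZ\beta .$$

Lemma 3.2(c) at level $j$ and Lemma 3.2(a) at level $j+1$ give $P_{j+1}a^\perp=O(\delta)$. With parts (b) and (d) of that lemma, we obtain, for every $u\in V_{j+1}$,

$$\|f^*-u\|_n^2=R(w_j)+w_{j+1}Q'(1-w_j)+\|a-u\|_n^2+O(\delta(1+\|u\|_n)). \tag{13}$$

Take $u=P_{j+1}f^*$ and use (12). This yields $w_{j+1}\ge s^2R(w_j)+s^2w_{j+1}Q'(1-w_j)-O(\delta)$, that is,

$$w_{j+1}\ge N(w_j)-O(\delta). \tag{14}$$

By Proposition 2.1(c), $w_k\ge v_k-O((k+1)\delta)$. Finally $\hat x,\bar x_k\in E_k$, so Lemma 3.2(a) at level $k$ gives

$$\|\hat x-x^*\|_n\ge\|(I-P_{E_k})\xi_k\|_n-O(\delta)\ge\sqrt{w_k}-O(\delta).$$

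This proves (a).

*Proof of (b).* Let $\eta_j=\delta+\|x^j-\bar x_j\|_n+|\mu_j-\sqrt{w_j}|$, so that $\eta_0=O(\delta)$. We show that $\eta_{j+1}\le C\eta_j$ whenever $\eta_j\le\frac12$.

Write $\xi_j=\sqrt{w_j}\,g$ with $g=Z(\beta'+\beta)$ as above, and now let $\Xi=\Xi(\mu_j,x^j,g)$. Since $x^*=x^j+\mu_jg+O(\eta_j)$, equation (3) gives

$$f^*=\Gamma(\mu_j,x^j)+D_j(x^*-x^j)+\Xi+O(\eta_j).$$

Take $u$ from (10) and put $e=\bar x_{j+1}-x^{j+1}$. By (10) and (12),

$$f^*-u=\Xi+D_j\xi_{j+1}+D_je+O(\eta_j),\qquad e=GP_{j+1}(f^*-u)+O(\delta).$$

Level $j$ gives $P_{j+1}\Xi=O(\delta)$. Level $j+1$ gives $P_{j+1}D_j\xi_{j+1}=O(\delta)$, because $D_j^TV_{j+1}\subset E_{j+1}$. Hence $\|e\|_n\le\gamma\|e\|_n+O(\eta_j)$, so $e=O(\eta_j)$. Then (12) gives

$$\sqrt{w_{j+1}}=s\|\Xi+D_j\xi_{j+1}\|_n+O(\eta_j).$$

Put $\tau=\min\{\sqrt{w_{j+1}},\mu_j\}$. Since $w_{j+1}\le w_j$, we have $\tau=\sqrt{w_{j+1}}+O(\eta_j)$. Thus $D_j\xi_{j+1}=J(\mu_j,x^j)Z\tilde\beta+O(\eta_j)$ with $\|\tilde\beta\|=\tau/\mu_j\le1$. Moreover, $x^j$ is within $O(\eta_j)$ of $\sqrt{1-\mu_j^2}\,Z\tilde\alpha$ for a unit vector $\tilde\alpha$. Lemma 3.2(b),(d) and Proposition 2.1(a) now give

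$$\tau=s\big(R(\mu_j^2)+\tau^2Q'(1-\mu_j^2)\big)^{1/2}+O(\eta_j).$$

As a function of $\tau$, the main term is an $s$-contraction with fixed point $\sqrt{N(\mu_j^2)}=\mu_{j+1}+O(1/n)$. Therefore $\eta_{j+1}\le C\eta_j$.

For small $c_0$, it follows that $\eta_k\le C^{k+1}\delta=o(n^{-1/7})$. By (12), $\|x^k-x^*\|_n=\sqrt{v_k}+O(\eta_k)$, which is the claim.

Since $\mu_j\ge1/n$, Proposition 2.1(a) shows that $\Gamma'(\mu_j,\cdot)$ is $n$-Lipschitz. So the exact update is $n^2$-Lipschitz on $\{\|x\|_n\le3\}$. The exact and noisy iterates therefore differ by $O(n^{2k}e^{-\nu})=o(\delta)$.

*Proof of (c).* Put $\Delta=\Gamma(\mu_k,x^k)-\Phi(x^k)$ and $H=1+\|\Delta\|_n$, and include $\Delta$ and $D^T\Delta$ in $E_k$. The argument for Lemma 3.2(d), applied to the $2$-Lipschitz map $\Gamma(\mu_k,\cdot)-\Phi$, gives

$$\|\Delta\|_n=\mathcal E(\Phi,\mu_k)^{1/2}+O(\eta_k).$$

Take $u$ from (10), and take $a,J,\beta'$ from the proof of (a), all with $j=k$. Then $\|u\|_n=O(H)$. By (11), (13) and (14),

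$$\|y-x^*\|_n^2\ge v_{k+1}+s^2\|a-u\|_n^2-O(\eta_kH^2). \tag{15}$$

Next, $x^*-y=G(f^*-u)+O(\delta H)$ and $P_k(f^*-u)=P_k(a-u)+O(\delta)$. Together with $x^*-x^k=\xi_k+O(\eta_k)$ and (11), these give

$$y-x^k=-GP_k(a-u)+Z\beta''+O(\eta_kH),$$

where $\beta''$ is supported on $i>kL$ and $\|\beta''\|=O(H)$. Substituting into (10), we find

$$a-u=\Delta+DGP_k(a-u)+JZ\beta'-DZ\beta''+O(\eta_kH).$$

Project onto $\Delta$ and use Lemma 3.2(a) at level $k$. This gives $\|\Delta\|_n\le(1+\gamma)\|a-u\|_n+O(\eta_kH)$. Insert it in (15). Since $(1+\gamma)^{-2}>\frac14$, the error terms are absorbed for large $n$, and (c) follows. □

Let $k^*(\varepsilon)$ be the least number of solves with which some Newton-type method achieves $\|\hat x-x^*\|_n^2\le\varepsilon$ with probability at least $\frac12$. Write $\log^+=\max\{\log,0\}$.

**Corollary 3.1.** *In the model of Section 1, let $n$ be large, $n^{-1/8}\le\varepsilon\le\frac13$ and $\lambda=\ln(1/\varepsilon)$.*

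(a) *If $\mathcal K$ is a product of second-order cones of a common dimension $d$, which may depend on $n$, then*

$$k^*(\varepsilon)=\log_2^+\frac{\min\{\lambda,d\}}{\ln 2d}+\log_{3/2}^+\frac\lambda d+O(1).$$

(b) *If $\mathcal K=\mathcal S^p_+$, then $k^*(\varepsilon)=\log_2\lambda+O(1)$.*

*In both cases Algorithm 3.1 needs at most $k^*(\varepsilon)+2$ solves, with high probability.*

**Proof.** Let $k_1$ be the first index with $v_k\le2\varepsilon$. We show that $k_1$ is given by the stated formulas, so in particular $k_1=O(\ln\ln n)$. Since $v_{k_1+2}\le\varepsilon/2$, Theorem 3.1 then gives $k_1\le k^*\le k_1+2$ and the last assertion.

Put $\lambda_k=\ln(1/v_k)$. Proposition 2.1(c) gives $\lambda_{k+1}\ge\lambda_k+\ln2$. In case (a), Theorem 2.1 gives

$$\lambda_{k+1}=\min\{2\lambda_k,\ \tfrac32\lambda_k+\tfrac d2\ln2\}+\ln d+O(1).$$

After $O(1)$ steps, $\lambda_k$ is comparable to $\ln2d$ and exceeds any prescribed multiple of it. While $\lambda_k\le d/2$, we have $\lambda_{k+1}=2\lambda_k+O(\ln2d)$, so $\lambda_k\asymp2^k\ln2d$. Passing from $d/2$ to a large multiple of $d$ takes $O(1)$ steps. From then on $\lambda_{k+1}=\frac32\lambda_k+O(d)$, so $i$ further steps give $\lambda_k\asymp(3/2)^id$.

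In case (b), Theorem 2.2(a) gives $\lambda_{k+1}=2\lambda_k+O(1)$ as long as $v_k\ge\varepsilon$. □

Thus $\varepsilon=n^{-1/8}$ takes $O(1)$ solves on one second-order cone, $\log_2\ln n+O(1)$ solves on the semidefinite cone, and $\log_{3/2}\ln n+O(1)$ solves on second-order cones of a fixed dimension. In the last case, the quadratic convergence of [16, Theorem 3.4] cannot be made uniform in $n$ by any choice of nonexpansive smoothing.

## 4. Comparison of smoothing functions

Theorem 3.1(c) turns the distance from $\Gamma$ into a loss of accuracy. We apply it to spectral maps generated by $1$-Lipschitz scalar functions. Such maps are nonexpansive, and they include all smoothings admitted by [16, Theorem 2.1].

**Theorem 4.1.** *Let $\mathcal K$ be a product of second-order cones of a fixed dimension $d$.*

(a) *If $d\le2$, then $\Gamma(\mu,\cdot)$ is generated by $\phi_6(\sqrt d\,\mu,\cdot)$.*

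(b) *If $d\ge3$, then for each $k$ there is $\epsilon_0=\epsilon_0(d,s,k)>0$ with the following property. For large $n$ and any given $1$-Lipschitz scalar function, the step in Theorem 3.1(c) with the generated map has squared error at least $v_{k+1}+\epsilon_0$, with probability at least $1-e^{-\nu}$.*

**Proof.** (a) We have $\phi_6(\mu,t)=\mathbb E|t+\mu g|$ for scalar Gaussian $g$. For $d=2$, the spectral values $x_1\pm x_2$ receive noise of variance $2\mu^2$.

(b) The number $\mu=\sqrt{v_k}$ is positive and independent of $n$, and $\mathcal E$ can be computed on one block. Suppose that its infimum over $1$-Lipschitz functions is zero. By the Arzelà–Ascoli theorem and Fatou's lemma, $\Gamma(\mu,\cdot)$ is then generated by some $\phi$.

Let $e=(1,0,\dots,0)^T$. The identity $\phi(t)e=\Gamma(\mu,te)$ shows that $\phi$ is smooth. Hence $\Gamma'(\mu,te)=\phi'(t)I$ by [16, Proposition 2.1]. On the other hand, put $y=te+\mu g$. By (2), the second diagonal entry of $\Gamma'(\mu,te)=\mathbb Ef'(y)$ exceeds the first by

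$$\frac{d-2}{d-1}\ \mathbb E\Big[\frac{y_1}{\|y_2\|}\,;\ |y_1|<\|y_2\|\Big].$$

This is positive for $t>0$, because the density of $y_1$ at $u>0$ exceeds its density at $-u$. So the infimum is positive, and Theorem 3.1(c) applies. □

On large second-order cones the square-root function appears instead. Let $x=(0,x_2)$ have fixed norm and put $y=x+2\mu g/\sqrt d$. As $d\to\infty$, we have $y_1\to0$ and $\|y_2\|\to\sqrt{\|x\|^2+4\mu^2}$ in $L^2$. So on this hyperplane $\Gamma(2\mu/\sqrt d,\cdot)$ approaches the map generated by $\phi_3(\mu,\cdot)$.

The semidefinite cone leads to a function outside the list of [16]. For $0<v<1$ and $|t|\le2\sqrt{1-v}$, define

$$\phi_\star(v,t)=\frac1{2\pi}\int_{-2}^2\frac{v\,|y|\,\sqrt{4-y^2}}{v^2+(t-y)(t-y+vy)}\,dy . \tag{16}$$

Near the origin and for small $v$, this averages $|y|$ against approximately a Cauchy density of width $v$. The construction in [16] excludes the Cauchy density, since it requires a finite first moment.

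**Theorem 4.2.** *Let $\mathcal K=\mathcal S^p_+$. For a Lipschitz function $\phi$, put $\Phi(X)=\theta\phi(X/\theta)$.*

(a) *For fixed $v\in(0,1)$ and $\rho=\sqrt{1-v}$,*

$$\lim_{p\to\infty}\mathcal E(\Phi,\sqrt v)=I(\phi,v):=\int\big(\phi(\rho x)-\phi_\star(v,\rho x)\big)^2\,\sigma(dx).$$

*In particular, the limit vanishes exactly when $\phi=\phi_\star(v,\cdot)$ on $[-2\rho,2\rho]$.*

(b) *For $i=1,\dots,6$, with the convention $\phi_i(0,t)=|t|$,*

$$\lim_{v\to0}\ v^{-2}\inf_{\mu\ge0}I(\phi_i(\mu,\cdot),v)=2-\frac{16}{\pi^2},$$

*and the choice $\mu=0$ gives the same limit.*

(c) *Fix a sufficiently large $k$, any $i$ and any $\mu\ge0$. The step in Theorem 3.1(c) with $\phi=\phi_i(\mu,\cdot)$ has squared error at least $1.06\,\bar v_{k+1}$, with probability tending to $1$ as $p\to\infty$.*

**Proof.** (a) The Poisson kernel of the polynomials $U_j$ is (see [6])

$$\sum_j\rho^jU_j(x)U_j(y)=\frac{1-\rho^2}{(1-\rho^2)^2-\rho(1+\rho^2)xy+\rho^2(x^2+y^2)} .$$

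Comparing with (16) gives $\phi_\star(v,\rho x)=\sum_ja_j\rho^jU_j(x)$. For $X\sim\mathcal N(0,\rho^2I)$, Proposition 2.1(b) gives

$$\mathcal E(\Phi,\sqrt v)=Q(\rho^2)-2\,\mathbb E\langle f(X+\sqrt vg),\Phi(X)\rangle_n+\mathbb E\|\Phi(X)\|_n^2 .$$

The vectors $X/\rho$ and $X+\sqrt vg$ form a $\rho$-pair. By (F1), the right side tends to $\sum_j(a_j\rho^j-b_j)^2$, where the $b_j$ are the coefficients of $x\mapsto\phi(\rho x)$. This sum is $I(\phi,v)$.

(b) Put $\Delta_v(x)=v^{-1}(\phi_\star(v,\rho x)-\rho|x|)$. Its coefficients are $a_j(\rho^j-\rho)/v$. By (7) and dominated convergence, $\Delta_v\to\Delta_0=\frac12\sum_j(1-j)a_jU_j$ in $L^2(\sigma)$, and $\|\Delta_0\|^2=2-16/\pi^2$. This settles the case $\mu=0$.

In general, $v^{-2}I=\|\Delta_v-e_v\|^2$, where $e_v(x)=v^{-1}(\phi_i(\mu,\rho x)-\rho|x|)$. It suffices to consider sequences $v\to0$, $\mu=\mu(v)>0$, along which $e_v$ is bounded in $L^2(\sigma)$.

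For $i\ne4$, we have $\phi_i(\mu,t)-|t|=\mu\psi(t/\mu)$, where $\psi\in L^2(\mathbb R)$ is continuous and $\psi(0)>0$. Boundedness of $e_v$ forces $\mu^3=O(v^2)$. Hence, for each $\eta>0$,

$$\int_{|x|>\eta}e_v^2\,d\sigma=O\Big(\int_{|u|>\rho\eta/\mu}\psi(u)^2\,du\Big)\to0 .$$

So $e_v\to0$ weakly, and $\liminf\|\Delta_v-e_v\|\ge\|\Delta_0\|$.

For $i=4$, we have $e_v\le0$. The kernel in (16) is a probability density with mean $t$, so $\Delta_v\ge0$ by Jensen's inequality. Thus $\|\Delta_v-e_v\|\ge\|\Delta_v\|$.

(c) We have $\mu_k\to\sqrt{\bar v_k}$, and $\mathcal E(\Phi,\cdot)$ is continuous uniformly in $p$ by Proposition 2.1(a). Combine parts (a) and (b) with Theorems 3.1(c) and 2.2(b). The ratio of the squared error to $\bar v_{k+1}$ is bounded below by a quantity that tends, as $p\to\infty$ and then $k\to\infty$, to

$$1+\tfrac16\big(1-s^2(16/\pi^2-1)\big)>1.06 .\qquad\square$$

In summary, no single scalar smoothing function is best in this model. The Gaussian function $\phi_6$ gives the optimal step on second-order cones of dimension at most two. It fails to do so in every fixed higher dimension and in late steps on large semidefinite cones. The construction that is optimal for every cone is the full-space average $\Gamma$.

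Our results count linear solves only, and the cost of evaluating $\Gamma$ is not included. For second-order cones, rotational symmetry reduces this evaluation to integrals of dimension at most three. We have not run numerical experiments, and the theorems do not explain the failures of $\phi_1$ reported in [16].
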